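# The limits of noisy Weight Decay at any depth and width

Claude

*Autonomous unpublished manuscript*

## Abstract

One out of $n$ random $\pm1$ features can be identified from about $\log_2 n$ examples. Dereziński and Warmuth showed that a single neuron regularized with the squared Euclidean distance needs $\Omega(n)$ examples under any kernel, and conjectured that hidden layers do not help. We study this conjecture for Gradient Descent with Weight Decay and Gaussian noise (Langevin dynamics). We assume a fixed temperature, the Gaussian initialization that matches the decay, and a bounded initial loss. Depth, width, transfer functions and training time do not enter our bounds.

In this setting we prove the conjecture for every network with a fully connected input layer. For other wirings, $n$ is replaced by the smallest fan-in of a neuron that reads the target feature, and this is tight up to an additive $\log n$. Our main result allows kernels: after any expansion of $\{\pm1\}^n$ into vectors of equal length, a fully connected network still needs $\Omega(n/\log n)$ examples for most targets. Without noise and without expansion, we prove the linear bound for all global minimizers of the Weight Decay objective in fully connected ReLU networks, for the square and hinge losses. The trajectories of noise-free Gradient Descent remain open.

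## 1 Introduction

Consider the following $n$ learning problems. An instance $\mathbf x$ is a uniformly random vector in $\{\pm1\}^n$, and in the $j$-th problem its label is the feature $x_j$. The learner receives $k$ independent examples and is tested on a fresh one. Each example rules out half of the wrong features, so $O(\log n)$ examples suffice.

Dereziński and Warmuth [DW14] posed these problems on the rows of a random $n\times n$ matrix. They proved that a neuron whose weight vector lies in the span of the training instances has average loss at least $A-Bk/n$, for constants $A,B>0$. They closed with two conjectures about feed forward networks trained with Gradient Descent and Weight Decay. The first is that a bound of this form survives any number of layers. The second is that every irrelevant random feature costs a constant number of extra examples.

We prove both conjectures for fully connected input layers when Gaussian noise is added to the updates. The amount of noise is set by an inverse temperature $\beta$. With the log loss, $\beta=1$ is the Langevin training used for Bayesian neural networks [WT11]. The weights start from the Gaussian distribution at which decay and noise balance, and $L_0$ denotes the expected loss of the untrained network. For the square and logistic losses, the expected test loss is then at least

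$$1-2\beta L_0\,\frac ks$$

at every time during training. Here $s$ is the smallest number of features read by a neuron that reads the target. In a fully connected network $s=n$.

Some dependence on the wiring is unavoidable, because networks with $s=1$ can imitate the Exponentiated Gradient algorithm [AW20]. We show that for each $s$ dividing $n$, some network of fan-in $s$ learns from $O(s+\log n)$ examples.

The table lists our lower bounds. Constant factors and the dependence on $L_0$ are omitted.

| Training | Network | Instances | Examples needed | Theorem |
|---|---|---|---|---|
| noisy | fully connected | any expansion of constant length | $n/(\beta\log n)$, for most targets | 4 |
| noisy | any wiring | unexpanded | $s/\beta$ | 5 |
| noisy (diffusion or Gibbs sample) | fully connected | unexpanded | $n/\log(e+\beta)$ | 7 |
| global minimizer, square or hinge loss | ReLU, $e^{o(s)}$ distinct input sets | unexpanded | $s$ | 8 |

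**Kernelization**

The bound of [DW14] holds even if the instances are first replaced by $\phi(\mathbf x)$ for an arbitrary map $\phi$. For networks there is good reason to doubt this. The map can store all $n$ features in the digits of one real number, and a deep network can extract any digit. Neither the rank of the prediction matrix nor the number of its sign patterns is then small.

We show that a Gaussian input layer defeats every such scheme, provided that all $\phi(\mathbf x)$ have the same length. This condition holds for the Gaussian kernel, for all dot product kernels on the cube, and for any map followed by normalization. For most targets, only a fraction $\exp(-\Omega(n/\log n))$ of the input weights lets the rest of the network beat random guessing by a constant. This is true even if the rest of the network is an arbitrary function designed for that target. Noisy training on few examples is unlikely to reach so small a set.

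**Related work**

Linear lower bounds for a single neuron under any expansion were proved in [WV05] for the square loss and in [DW14] for general losses. See [KMS20] for a general theory.

For networks, the main tool has been rotation invariance [Ng04, LZA21, ABA22]. The closest work is by Warmuth, Kotłowski and Amid [WKA21]. They prove linear bounds for all networks with a fully connected input layer and a rotation invariant initialization, when the instances are Hadamard rows or Gaussian vectors. For random $\pm1$ instances, and for expanded instances, their results cover only linear networks of at most two layers. They list both cases as shortcomings of the invariance method. Later work treats noisy labels [WKJA24, GYWB26]. The bounds of [WKA21] need no training noise, so ours do not subsume them. Ours cover the two missing cases, as well as input layers that are not fully connected.

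We borrow several tools. The bound on the relative entropy of noisy training is due to Harel et al. [HWV+25], who used it to prove generalization. Lemma 3 is an entropy form of the Brascamp–Lieb inequality, proved by the method of [Leh13]. The proof of Theorem 4 uses a conditioning step like the one in [RT12], Hermite expansions as in [DFS16], and a second moment estimate in the spirit of [Kau68]. It ends by counting sign patterns, as in [AFR85, DW14].

**Random features**

The linear bound is not specific to our toy problem. Take any problem with balanced labels on $r$ features with values $\pm1$, and append $d$ random ones. A fully connected network with noisy Weight Decay then needs at least $(r+d)/(8\beta L_0r)$ examples to reach error $1/4$. For a fixed problem, the cost is linear in the number of random features.

**Outline**

Section 2 defines the networks and the training algorithms. Section 3 proves the bound for expanded instances. Section 4 proves the linear bounds and the matching upper bound. Section 5 reduces and then removes the noise, and Section 6 lists open problems.

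## 2 Notations

A network is a finite directed acyclic graph of neurons. Neuron $v$ reads a set $S_v$ of input features with weight vector $\mathbf w_v$, and we call $|S_v|$ its *fan-in*. It adds an optional bias and a weighted sum of the outputs of earlier neurons, and applies a measurable transfer function. No weights are shared. The network is *fully connected* if every nonempty $S_v$ contains all input features. We write $\theta$ for the vector of all parameters and $f_\theta$ for the output. The network is fixed before the examples are drawn.

An expansion $\phi:\{\pm1\}^n\to\mathbb R^m$ is *normalized* if $\|\phi(\mathbf x)\|=1$ for all $\mathbf x$. The choice of the common length is immaterial. Since the cube is finite, assuming $m<\infty$ loses nothing.

Let $\gamma$ be the distribution under which the parameters are independent and $\theta_i\sim N(0,\tau_i^2)$. The variances are arbitrary positive numbers, except that the coordinates of each $\mathbf w_v$ share one variance. Let $L\ge0$ be a loss function and $\widehat L(\theta)$ its sum over the $k$ training examples. Gradient Descent with Weight Decay and noise is the diffusion

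$$d\theta_i=-\Big(\partial_i\widehat L(\theta)+\frac{\theta_i}{\beta\tau_i^2}\Big)dt+\sqrt{2/\beta}\;dB_i. \tag{1}$$

Its stationary distribution is the Gibbs distribution $\pi\propto e^{-\beta\widehat L}\gamma$.

**Definition 1** *A noisy Weight Decay algorithm draws $\theta$ from $\gamma$ and then applies a Markov kernel, depending on the training set, that leaves $\pi$ invariant.*

For smooth losses and transfer functions, this includes (1) run for any fixed time. Without smoothness, it includes any number of Metropolis-adjusted gradient steps, and an exact sample from $\pi$.

We write $\rho$ for the distribution of the trained parameters given the training set. We write $L_0$ for the expected loss on one example when $\theta\sim\gamma$. For the usual losses, $L_0$ is bounded whenever the initial output has bounded second moment.

The *error* is the probability that $\operatorname{sign}f_\theta$ differs from the test label, where $\operatorname{sign}0=1$. The probability is over the training set, the training and the test example. A loss is $C$-regular [DW14] if it is at least $C$ on every prediction of the wrong sign or zero. Its expectation is therefore at least $C$ times the error.

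Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats, and $\mathbf N$ always denotes a fresh standard Gaussian vector. We use Pinsker's inequality in the form $|\mathbb E_\mu g-\mathbb E_\nu g|\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$ for $|g|\le1$.

**Lemma 2** ([HWV+25]) *Every noisy Weight Decay algorithm satisfies $\mathbb E\,\mathrm{KL}(\rho\|\gamma)\le\beta L_0k$.*

**Proof** For every distribution $\nu$,

$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\gamma)+\beta\,\mathbb E_\nu\widehat L+\ln\mathbb E_\gamma e^{-\beta\widehat L}.$$

The kernel fixes $\pi$, so $\mathrm{KL}(\rho\|\pi)\le\mathrm{KL}(\gamma\|\pi)$ by data processing. Since $\widehat L\ge0$, this gives $\mathrm{KL}(\rho\|\gamma)\le\beta\,\mathbb E_\gamma\widehat L$. Now average over the training set. □

**Lemma 3** *Let $\mathbf w$ have distribution $\nu$. For a matrix $\mathbf A$ with $\|\mathbf A\|\le1$, let $\nu_{\mathbf A}$ be the distribution of $\mathbf A\mathbf w+(\mathbf I-\mathbf A\mathbf A^\top)^{1/2}\mathbf N$. If $\mathbf A$ is random and $\mathbb E\,\mathbf A^\top\mathbf A\preceq\alpha\mathbf I$ with $\alpha>0$, then*

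$$\mathbb E_{\mathbf A}\,\mathrm{KL}\big(\nu_{\mathbf A}\,\|\,N(0,\mathbf I)\big)\le\alpha\,\mathrm{KL}\big(\nu\,\|\,N(0,\mathbf I)\big).$$

**Proof** We use two facts from [Föl85, Leh13]. If $\mathbf B$ is a Brownian motion and $\mathbf u$ is an adapted process, then $\mathbf B_1+\int_0^1\mathbf u_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1\|\mathbf u_t\|^2dt$ with respect to $N(0,\mathbf I)$. Moreover, every distribution of finite relative entropy has such a representation with equality.

Represent $\nu$ in this way, and let $\mathbf B'$ be an independent Brownian motion. Then $\nu_{\mathbf A}$ is represented by the Brownian motion $\mathbf A\mathbf B+(\mathbf I-\mathbf A\mathbf A^\top)^{1/2}\mathbf B'$ and the drift $\mathbf A\mathbf u$. Its relative entropy is at most $\frac12\mathbb E\int_0^1\|\mathbf A\mathbf u_t\|^2dt$. Average over $\mathbf A$. □

## 3 Main Result

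A fully connected network sees an instance only through $\mathbf W\phi(\mathbf x)$, where the rows of $\mathbf W$ are the input weight vectors. Part (a) below treats everything after this product as one arbitrary function $g$.

**Theorem 4** *Fix $\varepsilon\in(0,1)$, let $n\ge n_0(\varepsilon)$, and put*

$$K=\frac{\varepsilon^5n}{2000\ln n}.$$

*For every normalized expansion $\phi$ of $\{\pm1\}^n$, all but at most $\varepsilon n$ targets $j$ have the following properties.*

*(a) For every $V$ and every measurable $g:\mathbb R^V\to[-1,1]$, a $V\times m$ standard Gaussian matrix $\mathbf W$ satisfies*

$$\Pr_{\mathbf W}\Big(\mathbb E_{\mathbf x}\big[x_j\,g(\mathbf W\phi(\mathbf x))\big]>\varepsilon\Big)\le e^{-K}.$$

*(b) Every fully connected network on $\phi$, trained on $k$ examples by a noisy Weight Decay algorithm, has error at least*

$$\frac{1-\varepsilon}2-\frac{\beta L_0k+1}{2K}.$$

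**Proof** Let $J$ be the set of targets for which (a) fails. For each $j\in J$, fix a width and a function $g_j$ that witness the failure. Let $\rho_j$ be the Gaussian distribution conditioned on the event in (a). Its density with respect to the Gaussian is at most $e^K$, so its relative entropy is at most $K$. For unit vectors $\mathbf a$, put $F_j(\mathbf a)=\mathbb E_{\rho_j}g_j(\mathbf W\mathbf a)$. Then

$$\mathbb E_{\mathbf x}\big[x_jF_j(\phi(\mathbf x))\big]>\varepsilon\qquad(j\in J). \tag{2}$$

We will show that, however complicated the $g_j$ are, the $F_j$ are close to piecewise polynomials with $e^{O(K)}$ pieces, $O(K)$ variables and degree $O(K)$. Such functions have too few sign patterns to satisfy (2) for many $j$. Throughout, $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

*Step 1: few dimensions matter.* Let $T=\lceil128K/\varepsilon^2\rceil$, and let $\mathbf a_1,\dots,\mathbf a_T$ be independent copies of $\phi(\mathbf x)$. Let $\mathbf P_t$ be the projection onto the span of $\mathbf a_1,\dots,\mathbf a_{t-1}$, and put $\mathbf z_t=\mathbf W\mathbf a_t$.

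Fix the $\mathbf a_t$. For Gaussian $\mathbf W$, the conditional distribution of $\mathbf z_t$ given $\mathbf z_1,\dots,\mathbf z_{t-1}$ is that of

$$\mathbf W\mathbf P_t\mathbf a_t+\|\mathbf a_t-\mathbf P_t\mathbf a_t\|\,\mathbf N,$$

where the first term is a function of $\mathbf z_1,\dots,\mathbf z_{t-1}$. Let $\Delta_{j,t}$ be the expected relative entropy of the conditional distribution under $\rho_j$ with respect to this one. The chain rule gives $\sum_t\Delta_{j,t}\le K$, and Pinsker's inequality gives

$$\Big|F_j(\mathbf a_t)-\mathbb E_{\rho_j,\mathbf N}\,g_j\big(\mathbf W\mathbf P_t\mathbf a_t+\|\mathbf a_t-\mathbf P_t\mathbf a_t\|\mathbf N\big)\Big|\le\sqrt{2\Delta_{j,t}}.$$

The average of the right side over $t$ is at most $\sqrt{2K/T}\le\varepsilon/8$. Average also over $j\in J$ and the $\mathbf a_t$. Since $\mathbf a_t$ is independent of $\mathbf P_t$, one fixed projection $\mathbf P$ of rank less than $T$ does at least as well as this average.

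Let $\mathbf b=\mathbf b(\mathbf x)\in\mathbb R^T$ list the coordinates of $\mathbf P\phi(\mathbf x)$ in an orthonormal basis of the range of $\mathbf P$, then the number $\|\phi(\mathbf x)-\mathbf P\phi(\mathbf x)\|$, then zeros. This is a unit vector. Let $\widetilde{\mathbf W}$ be the restriction of $\mathbf W\sim\rho_j$ to that basis, completed to $T$ columns with independent standard Gaussian columns. Its density $h_j$ with respect to the Gaussian is still at most $e^K$. With $G_j(\mathbf b)=\mathbb E\,g_j(\widetilde{\mathbf W}\mathbf b)\in[-1,1]$, inequality (2) becomes

$$\sum_{j\in J}\mathbb E_{\mathbf x}\big[x_jG_j(\mathbf b)\big]\ge\tfrac78\,\varepsilon|J|. \tag{3}$$

*Step 2: a power series.* Drop the index $j$, and let $g_d$ and $h_d$ be the Hermite components of degree $d$. In this step $\mathbf W$ is a standard Gaussian matrix with $T$ columns. For unit vectors $\mathbf b$ and $\mathbf b'$, the function $\mathbf W\mapsto g_d(\mathbf W\mathbf b)$ has pure Hermite degree $d$, and

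$$\mathbb E\big[g_d(\mathbf W\mathbf b)\,g_d(\mathbf W\mathbf b')\big]=\|g_d\|_2^2\,(\mathbf b\cdot\mathbf b')^d.$$

Hence $G=\sum_dG_d$ with $G_d(\mathbf b)=\mathbb E[h_d(\mathbf W)g_d(\mathbf W\mathbf b)]$. By Cauchy–Schwarz, for all unit vectors $\mathbf b_i$ and reals $c_i$,

$$\Big|\sum_ic_iG_d(\mathbf b_i)\Big|\le\|h_d\|_2\,\|g_d\|_2\,\Big\|\sum_ic_i\mathbf b_i^{\otimes d}\Big\|.$$

So $G_d(\mathbf b)=\langle Q_d,\mathbf b^{\otimes d}\rangle$ for a tensor $Q_d$ of Euclidean norm at most $\|h_d\|_2\|g_d\|_2$. We have $\|g\|_2\le1$ and $\|h\|_2^2\le e^K\,\mathbb Eh=e^K$. Another application of Cauchy–Schwarz gives

$$G_j(\mathbf b)=\sum_{d\ge0}\langle Q_{j,d},\mathbf b^{\otimes d}\rangle,\qquad\sum_{d\ge0}\|Q_{j,d}\|\le e^{K/2}. \tag{4}$$

The width plays no role from here on.

*Step 3: high degrees do not contribute.* Let $\mathbf b'$ be an independent copy of $\mathbf b$. The quantity $\kappa_d(\mathbf b)=\mathbb E_{\mathbf b'}|\mathbf b\cdot\mathbf b'|^d$ is non-increasing in $d$, and $\kappa_0=1$. Define the cutoff

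$$d^*(\mathbf b)=\sup\{d:\kappa_d(\mathbf b)\ge2e^{-2K}\}\in\{0,1,\dots,\infty\}.$$

Fix $j$ and $d$. Let $\chi(\mathbf b)$ be the sign of $\langle Q_{j,d},\mathbf b^{\otimes d}\rangle$ if $d>d^*(\mathbf b)$, and zero otherwise. Then

$$\mathbb E\big[\chi(\mathbf b)\langle Q_{j,d},\mathbf b^{\otimes d}\rangle\big]\le\|Q_{j,d}\|\Big(\mathbb E\big[\chi(\mathbf b)\chi(\mathbf b')(\mathbf b\cdot\mathbf b')^d\big]\Big)^{1/2}\le\sqrt2\,e^{-K}\|Q_{j,d}\|.$$

The last step holds because $\kappa_d(\mathbf b)<2e^{-2K}$ wherever $\chi(\mathbf b)\ne0$. By (4), deleting all terms with $d>d^*(\mathbf b)$ changes $G_j(\mathbf b)$ by at most $\sqrt2e^{-K/2}$ in expected absolute value.

The cutoff may take too many values, so we round it. Put $\omega_d=\sum_{j\in J}\|Q_{j,d}\|$. Let $\mathcal D$ consist of $0$ and of every $d$ for which the interval $(\sum_{i<d}\omega_i,\sum_{i\le d}\omega_i]$ contains a multiple of $\varepsilon/8$. Then $|\mathcal D|\le1+8ne^{K/2}/\varepsilon$. Let $\bar d=\bar d(\mathbf b)$ be the largest element of $\mathcal D$ that does not exceed $d^*(\mathbf b)$. The $\omega_d$ with $\bar d<d\le d^*(\mathbf b)$ sum to at most $\varepsilon/8$. Writing $G_j^{\le d}$ for the series (4) truncated at degree $d$, we obtain

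$$\mathbb E\,\big|G_j(\mathbf b)-G_j^{\le\bar d}(\mathbf b)\big|\le\varepsilon/8+o(1). \tag{5}$$

*Step 4: locally the degree is $O(K)$.* The degree $\bar d$ can be enormous, but only where the instances are tightly clustered. Since $\kappa_{\bar d}(\mathbf b)\ge2e^{-2K}$, a random $\mathbf b'$ satisfies $|\mathbf b\cdot\mathbf b'|^{\bar d}\ge e^{-2K}$ with probability at least $e^{-2K}$.

Draw $\lceil e^{3K}\rceil$ copies of $\mathbf b'$, add their negatives, and call the resulting points *centers*. We can fix the draw so that, except with probability $\exp(-e^K)$ over $\mathbf b$, some center $\mathbf c=\mathbf c(\mathbf b)$ satisfies $\mathbf b\cdot\mathbf c\ge0$ and $(\mathbf b\cdot\mathbf c)^{\bar d}\ge e^{-2K}$. Put $\mathbf u=\mathbf b-\mathbf c$. From $\mathbf b\cdot\mathbf c=1-\|\mathbf u\|^2/2$ we get

$$\bar d\,\|\mathbf u\|^2\le4K.$$

Let $\zeta$ be complex with $|\zeta|=2$. Since $\mathbf c\cdot\mathbf u=-\|\mathbf u\|^2/2$, the Hermitian norm satisfies $\|\mathbf c+\zeta\mathbf u\|^2\le1+6\|\mathbf u\|^2$. By (4),

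$$\big|G_j^{\le\bar d}(\mathbf c+\zeta\mathbf u)\big|\le e^{K/2}\big(1+6\|\mathbf u\|^2\big)^{\bar d/2}\le e^{13K}.$$

By Cauchy's estimate, the coefficient of $\zeta^i$ in this polynomial is at most $e^{13K}2^{-i}$ in absolute value. Put $D=\lceil20K\rceil$. At $\zeta=1$, the terms with $i>D$ contribute at most $e^{13K}2^{-20K}=o(1)$. The remaining terms add up to $R_{j,\mathbf c,\bar d}(\mathbf b)$, where $R_{j,\mathbf c,d}$ is the Taylor polynomial of degree $D$ of $G_j^{\le d}$ at $\mathbf c$.

*Step 5: counting.* Let $R_j(\mathbf b)=R_{j,\mathbf c(\mathbf b),\bar d(\mathbf b)}(\mathbf b)$, and let $R_j(\mathbf b)=0$ if $\mathbf b$ has no center. Clipping $R_j$ to $[-1,1]$ can only bring it closer to $G_j$. The clipped value is the average of $\operatorname{sign}(R_j-t)$ over $t\in[-1,1]$. By (3), (5) and Step 4, there are thresholds $t_j$ such that the signs $Y_j=\operatorname{sign}(R_j(\mathbf b)-t_j)$ satisfy

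$$\mathbb E\sum_{j\in J}x_jY_j\ge\big(\tfrac34\varepsilon-o(1)\big)|J|\ge\tfrac12\,\varepsilon|J|. \tag{6}$$

Let $\mathcal Y$ be the set of values taken by the vector $(Y_j)_{j\in J}$. For large $n$ there are at most $e^{4K}$ choices of $(\mathbf c,\bar d)$, including the case of no center. For each choice, the $Y_j$ are the signs of at most $n$ fixed polynomials of degree at most $D$ in $T$ variables. When $T\le n$, such polynomials have at most $(8eDn/T)^T$ sign patterns [War68, Alo95]. Here $D\le T\le n$, so

$$\ln|\mathcal Y|\le4K+T\ln(8en)=(1+o(1))\,0.064\,\varepsilon^3n.$$

The $x_j$ are independent signs, so the standard sub-Gaussian maximal inequality gives

$$\mathbb E\max_{\mathbf y\in\mathcal Y}\sum_{j\in J}x_jy_j\le\sqrt{2|J|\ln|\mathcal Y|}.$$

Together with (6), this yields $|J|\le8\varepsilon^{-2}\ln|\mathcal Y|\le\varepsilon n$, which proves (a).

For (b), let $j\notin J$. Let $\mathcal E$ be the set of $\theta$ for which $\mathbb E_{\mathbf x}[x_j\operatorname{sign}f_\theta(\phi(\mathbf x))]>\varepsilon$. Fix all parameters except the input weights, and absorb the scales $\tau$ into $g$. Part (a) then shows that $\gamma(\mathcal E)\le e^{-K}$. Data processing gives $\mathrm{KL}(\rho\|\gamma)\ge K\rho(\mathcal E)-\ln2$. By Lemma 2, the expected correlation of $\operatorname{sign}f_\theta$ with the label is at most $\varepsilon+(\beta L_0k+1)/K$. This is the claimed bound on the error. □

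Part (a) needs both of our assumptions on the instances.

- **Equal lengths.** Otherwise, map the $i$-th point of the cube to the number $e^{4i}$. A single Gaussian weight $w$ has $|\ln|w||<2$ with constant probability, and then $we^{4i}$ reveals $i$.
- **Many instances.** If the only instances are the $n$ rows of a matrix known to $\phi$ and $g$, map row $i$ to a point of the unit circle with first coordinate $i/n$. With probability $\Omega(n^{-2})$, a Gaussian weight vector lies within $1/(3n)$ of $(1,0)$, and the activation again reveals $i$.

## 4 Random features

Without an expansion we obtain a linear bound, for any wiring and for a wider class of problems. Let the instance consist of *informative* and *random* features, all with values $\pm1$. The informative features have an arbitrary joint distribution with a uniformly distributed label $y\in\{\pm1\}$. The random features are uniform and independent of everything else.

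Let $r_v$ be the number of informative features read by neuron $v$, and put

$$s=\min\{|S_v|/r_v:\ r_v\ge1\}.$$

When the label is a single feature, $s$ is the smallest fan-in of a neuron that reads it.

**Theorem 5** *Every network trained on $k$ examples by a noisy Weight Decay algorithm has error at least*

$$\frac12-\sqrt{\frac{\beta L_0k}{2s}}\ \ge\ \frac14-\frac{\beta L_0}{2}\cdot\frac ks.$$

*Its expected square loss and its expected logistic loss (in bits) are at least $1-2\beta L_0k/s$.*

**Proof** Fix the training set. Stack the vectors $\mathbf w_v$ with $r_v\ge1$ into one vector $\mathbf w$, rescaled to be standard Gaussian under $\gamma$. Let $\mathbf U$ denote all other parameters. For a test instance $\mathbf x$, define $\mathbf z=\mathbf A_{\mathbf x}\mathbf w$ by

$$z_v=\frac{\mathbf w_v\cdot\mathbf x_{S_v}}{\sqrt{|S_v|}}.$$

Then $\mathbf A_{\mathbf x}\mathbf A_{\mathbf x}^\top=\mathbf I$. The matrix $\mathbb E\,\mathbf A_{\mathbf x}^\top\mathbf A_{\mathbf x}$ is block diagonal with blocks $\mathbb E[\mathbf x_{S_v}\mathbf x_{S_v}^\top]/|S_v|$. Each second moment matrix consists of a block of trace $r_v$ and an identity block, so its norm is at most $r_v$. Hence $\mathbb E\,\mathbf A_{\mathbf x}^\top\mathbf A_{\mathbf x}\preceq\mathbf I/s$.

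Let $\mu$ be the joint distribution of $(\mathbf x,y,\mathbf U,\mathbf z)$. Let $\mu'$ be the same distribution with $\mathbf z$ replaced by an independent standard Gaussian vector. Apply Lemma 3 to the distribution of $\mathbf w$ given $\mathbf U$, and average over $\mathbf U$. By the chain rule,

$$\mathrm{KL}(\mu\|\mu')\le\delta:=\mathrm{KL}(\rho\|\gamma)/s.$$

The output $f$ is a function of $\mathbf U$, $\mathbf z$ and the random features. Under $\mu'$ these are independent of $y$, so the error under $\mu'$ is $1/2$. By Pinsker's inequality, the error under $\mu$ is at least $1/2-\sqrt{\delta/2}$.

The same independence gives $I(y;f)\le\delta$ under $\mu$. The logistic loss is at least the conditional entropy of $y$ given $f$, which is at least $1-\delta/\ln2$ bits. The square loss is at least $1-\mathbb E\big[\mathbb E[y\mid f]^2\big]$, which is at least $1-2\delta$ by Pinsker's inequality. Finally, average over the training set and use Lemma 2. □

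For a fully connected network and a single target feature, $s=n$. The unseen rows of a random $n\times n$ matrix are fresh instances. So in the protocol of [DW14], the expected average loss over all rows is at least $1-k/n$ times our bounds, which is the form they conjectured. With $r$ informative and $d$ random features, $s=(r+d)/r$, which gives the bound stated in the introduction.

The dependence on $s$ cannot be improved.

**Proposition 6** *Let $s$ divide $n$ and fix $\varepsilon\in(0,1)$. There is a network, all of whose input neurons have fan-in $s$, with the following property. For every target, a sample from $\pi$ with the hinge loss and $\beta=1/2$ has error at most $4\varepsilon$ after $O_\varepsilon(s+\log n)$ examples.*

**Proof** Use unit variances and no biases. Split the features into $n/s$ blocks of size $s$. Each block feeds a neuron with transfer function $\operatorname{sign}$. This neuron feeds a *gate* with transfer function $t\mapsto\operatorname{sign}(t)\mathbf 1[|t|\ge t_0]$. We choose $t_0$ so that a Gaussian weight opens the gate with probability $s/n$. The output is the sign of a weighted sum of the gates.

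Let $\mathcal A$ be the event that all of the following hold:

- Only the gate of the target's block is open, and its incoming and outgoing weights have the same sign.
- The weight of the target is at least $\sqrt{2s/\varepsilon}$.
- The other input weights of that block have squared norm at most $2s$.

Then $\gamma(\mathcal A)\ge(s/n)e^{-O(s/\varepsilon)}$. On $\mathcal A$, Chebyshev's inequality shows that the error $\mathrm{err}(\theta)$ is at most $\varepsilon$.

The output is $\pm1$, so $\beta\widehat L(\theta)$ is the number $M(\theta)$ of training mistakes. We now use the PAC-Bayes argument of [Cat07]. For each $\theta$, the expectation of $\exp\big((1-1/e)k\,\mathrm{err}(\theta)-M(\theta)\big)$ over the training set is at most $1$. The variational formula for relative entropy gives

$$(1-1/e)\,k\;\mathbb E\,\mathbb E_\pi\mathrm{err}\le\mathbb E\big[\mathbb E_\pi M+\mathrm{KL}(\pi\|\gamma)\big].$$

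The Gibbs distribution minimizes the bracket. Comparing it with $\gamma$ conditioned on $\mathcal A$ bounds the right side by $\varepsilon k+\ln(1/\gamma(\mathcal A))$. It suffices to take $k\ge\varepsilon^{-1}\ln(1/\gamma(\mathcal A))$. □

## 5 Reducing the noise

In this section the target is a single feature and there is no expansion. Theorem 5 loses a factor of $\beta$ as the noise is reduced. For fully connected networks, only a factor of $\ln\beta$ need be lost.

**Theorem 7** *Train a fully connected network by running (1) from $\gamma$ for any fixed time, or by sampling from $\pi$. The error, averaged over the $n$ targets, is at least*

$$\frac12-4\sqrt{\frac{k\ln(e+\beta L_0)}{n}}.$$

**Proof** We may assume $1\le k\le n$. By symmetry, $L_0$ is the same for all targets. Fix the training instances and a $k$-dimensional subspace that contains them. The training loss does not depend on the components of the input weights orthogonal to this subspace. Under both algorithms, these components therefore remain Gaussian and independent of the other parameters.

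Let $\mathbf W$ be the restriction of the rescaled input weights to the subspace, and let $\mathbf U$ denote the parameters that are not input weights. Let $\mathbf b\in\mathbb R^k$ be the projection of $\mathbf x/\sqrt n$, so that $\mathbb E\,\mathbf b\mathbf b^\top=\mathbf I/n$. After training on target $j$, the expected sign of the output is

$$F_j(\mathbf b)=\mathbb E\,g\Big(\mathbf U,\ \mathbf W\mathbf b+\sqrt{1-\|\mathbf b\|^2}\,\mathbf N\Big)$$

for a function $g$ with values $\pm1$. This formula defines $F_j$ on the unit ball, and we set $F_j=0$ outside it. Let $K_j$ be the value of $\mathrm{KL}(\rho\|\gamma)$ for target $j$. We claim that for an independent $\boldsymbol\xi\sim N(0,\delta^2\mathbf I_k)$,

$$\mathbb E\,|F_j(\mathbf b+\boldsymbol\xi)-F_j(\mathbf b)|\le\sqrt{8\delta^2K_j}+8k/n+8k\delta^2. \tag{7}$$

By Markov's inequality, the last two terms cover the cases $\|\mathbf b\|>1/2$ and $\|\boldsymbol\xi\|>1/2$. Now fix $\mathbf b$ with $\|\mathbf b\|\le1/2$. Append an independent standard Gaussian column to $\mathbf W$, and call the result $\widetilde{\mathbf W}$. Put

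$$\mathbf c=(\mathbf b,\tfrac12),\qquad\sigma^2=1-\|\mathbf c\|^2\ge\tfrac12,\qquad\mathbf v=\frac{(\boldsymbol\xi,\,-2\,\boldsymbol\xi\cdot\mathbf b)}{\sigma}\,\mathbf 1\big[\|\boldsymbol\xi\|\le\tfrac12\big].$$

Then $\mathbf v\perp\mathbf c$, $\|\mathbf v\|\le1$ and $\mathbb E\,\mathbf v\mathbf v^\top\preceq4\delta^2\mathbf I$. For $\|\boldsymbol\xi\|\le1/2$, adding up the variances of the independent Gaussian terms gives

$$F_j(\mathbf b)=\mathbb E\,g\big(\mathbf U,\widetilde{\mathbf W}\mathbf c+\sigma\mathbf N\big),$$

$$F_j(\mathbf b+\boldsymbol\xi)=\mathbb E\,g\Big(\mathbf U,\widetilde{\mathbf W}\mathbf c+\sigma\big(\widetilde{\mathbf W}\mathbf v+\sqrt{1-\|\mathbf v\|^2}\,\mathbf N\big)\Big).$$

Given $(\mathbf U,\widetilde{\mathbf W}\mathbf c)$, the restriction of $\widetilde{\mathbf W}$ to $\mathbf c^\perp$ has expected relative entropy at most $K_j$ with respect to the Gaussian. Apply Lemma 3 to the map $\widetilde{\mathbf W}\mapsto\widetilde{\mathbf W}\mathbf v$ with $\alpha=4\delta^2$, and then Pinsker's inequality. This proves (7).

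The vector $\mathbf b+\boldsymbol\xi$ is the same for all targets. The features are independent, so the capacity of the Gaussian channel gives

$$\sum_jI(x_j;\mathbf b+\boldsymbol\xi)\le I(\mathbf x;\mathbf b+\boldsymbol\xi)\le\frac k2\ln\Big(1+\frac1{n\delta^2}\Big).$$

By Pinsker's inequality, $\mathbb E[x_jF_j(\mathbf b+\boldsymbol\xi)]\le\sqrt{2I(x_j;\mathbf b+\boldsymbol\xi)}$.

Choose $\delta^2=1/(n(1+\beta L_0))$ and write $q=(k/n)\ln(e+\beta L_0)$. Average over the targets and the training instances, and use (7) and Lemma 2. The correlation with the label is at most $\sqrt q+\sqrt{8q}+16q$. This is at most $8\sqrt q$ when $q\le1/64$. For larger $q$ the claimed bound is negative. □

We now remove the noise and consider exact minimizers. A *ReLU network* has the transfer function $\max(0,\cdot)$ at all hidden neurons and a linear output neuron with a bias. Its Weight Decay objective is $\widehat L$ plus $\lambda$ times the sum of the squared weights. Biases are not penalized.

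**Theorem 8** *There are absolute constants $B,c>0$ with the following property. Consider a ReLU network with the square or hinge loss. Suppose that the neurons that read target $j$ have fan-in at least $s$ and use $R$ distinct sets $S_v$. With probability at least $1-2Re^{-cs}$ over the training set, every global minimizer of the Weight Decay objective, for every $\lambda>0$, has test loss at least $1-Bk/s$.*

For a fully connected network, $R=1$ and $s=n$.

**Proof** Take $B=\max(16,1/c)$, so that we may assume $k\le cs$. Let $\mathcal V$ be the set of neurons that read the target, and let $\mathbf X_v$ be the $k\times|S_v|$ training matrix seen by $v$. For a small enough $c$, a random sign matrix with $k\le c|S_v|$ satisfies $\mathbf X_v\mathbf X_v^\top\succeq(|S_v|/4)\mathbf I$ except with probability $2e^{-c|S_v|}$ [Ver12, Theorem 5.39]. Assume that this holds for all $v\in\mathcal V$.

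Let $\mathbf y$ be the vector of training labels, and let $\mathbf u_v$ be the projection of $\mathbf e_j$ onto the row space of $\mathbf X_v$. Then

$$\mathbf X_v\mathbf u_v=\mathbf y,\qquad\|\mathbf u_v\|^2=\mathbf y^\top(\mathbf X_v\mathbf X_v^\top)^{-1}\mathbf y\le\eta^2:=4k/s.$$

At a minimizer, $\mathbf w_v$ lies in this row space, because projecting it changes no training activation. Hence $|w_{v,j}|=|\mathbf w_v\cdot\mathbf u_v|\le\eta\|\mathbf w_v\|$.

Let $\Pi_v$ be the sum, over all paths from $v$ to the output neuron, of the product of the absolute weights on the path. For the output neuron itself, $\Pi_v=1$. Put $\Gamma=\sum_{v\in\mathcal V}\Pi_v\|\mathbf w_v\|$, a variant of the path norm of [NTS15]. The ReLU is 1-Lipschitz, so flipping $x_j$ changes the output by at most $2\eta\Gamma$.

We claim that $\Gamma\le2\eta$. Suppose not, and modify the network as follows:

- Replace the weights between neurons by their absolute values, and set the hidden biases to zero.
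- Give each $v\in\mathcal V$ the input weights $t\|\mathbf w_v\|\mathbf u_v$, where $t>0$, and set all other input weights to zero.

On a positive training example, every activation is non-negative, and the output is $t\Gamma$ plus the bias. On a negative one, every hidden neuron outputs zero, and the output is a fixed non-positive multiple of $t$ plus the bias. Hence some $t\le2/\Gamma$ and some output bias fit all training labels exactly. The new weights have smaller norm because $t\eta<1$. This contradicts minimality.

So flipping $x_j$ changes the output by at most $4\eta^2=16k/s$, and $\mathbb E[x_jf_\theta(\mathbf x)]\le8k/s$. The square loss is at least $1-2yf$ and the hinge loss is at least $1-yf$, which completes the proof. □

## 6 Open problems regarding neural networks

The conjecture of [DW14] was stated for Gradient Descent without added noise, and we have not proved that version. Theorem 7 weakens slowly as the noise vanishes, and Theorem 8 covers global minimizers. Neither covers a noise-free trajectory or a local minimum. We expect the linear bound to hold there for standard transfer functions and initializations.

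Theorem 4 loses a factor of $\log n$ in the count of sign patterns. We conjecture that part (a) holds with $K=c(\varepsilon)n$. This would be optimal, since a single threshold neuron on $\mathbf x/\sqrt n$ approximates any given feature with probability $e^{-O(n)}$.

Finally, we do not know whether Theorem 8 survives an expansion. Could a carefully chosen kernel let the Weight Decay minimizer of a very deep, fully connected ReLU network learn a single feature from polylogarithmically many examples?
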